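\documentclass[preprint,authoryear]{elsarticle}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newdefinition{theorem}{Theorem}
\newdefinition{lemma}{Lemma}
\newdefinition{corollary}{Corollary}[theorem]
\newdefinition{assumption}{Assumption}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\begin{frontmatter}
\title{How Many Attackers Should a Defender Fear?\\ Equilibria of Attacker-Defender Games with Rival Attackers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the two-player Attacker-Defender game with large equal endowments, Defender keeps about $1/e$ of their wealth in expectation. We ask what happens when several Attackers compete for the spoils, with continuous investments and the same cost of force for all. Under equal endowments, Defender's share in the symmetric equilibrium is $28.7\%$ against two Attackers and $28.0\%$ against three, and it recovers to $1-\ln 2\approx 30.7\%$ as their number grows. The share against three, $(9/2-3\sqrt[3]{5/2})^{3/2}$, is a sharp lower bound over all equilibria and all numbers of Attackers. Under a mild condition on ties, it remains so when Attackers have arbitrary independent private endowments and value the spoils at no more than face value. It is attained only if exactly three Attackers are active. For equal endowments and a fixed number of Attackers, the shares and the bound also hold asymptotically under integer investments.
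\end{abstract}
\end{frontmatter}

\section{Introduction}

Owners of resources are often threatened from several sides. A weak state may border a number of expansionist powers, and an animal's territory may attract more than one intruder. Such aggressors need not be allies. Each wants the spoils for itself, and must outdo the others as well as the owner.

\cite{meder22} analyze the conflict between one Attacker and one Defender. Both sink part of their endowment into fighting, and an Attacker who invests more than Defender captures what Defender has left. Defense thus repels attacks and also shrinks the prize. With large equal endowments, the unique equilibrium follows several `$1/e$-rules'. Defender's expected payoff as a share of their endowment, the probability that no attack takes place, and the probability that Attacker wins all approach $1/e\approx37\%$.

Here we ask how far rivalry among Attackers can push Defender's share below $1/e$, and which population of Attackers pushes it furthest. One might expect a crowd to be the most dangerous, and perhaps to leave Defender with nothing. We find instead that the worst case consists of three equally endowed Attackers, who leave Defender a share of
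\[
u_3=\left(\frac92-3\sqrt[3]{\frac52}\right)^{3/2}=0.28037\ldots
\]
The comparison ranges over all numbers of Attackers, all independent distributions of their privately known endowments and valuations, and all Bayes-Nash equilibria, symmetric or not. It assumes that investments are continuous, that force costs all players the same, that no Attacker values the spoils above face value, and a mild condition on ties (Assumption~\ref{as:ties}).

Standard contest theory gives no hint of such an effect. In generic all-pay contests with one fixed prize, the two strongest players determine all payoffs \citep{siegel09}. In the all-pay auction, adding copies of the runner-up creates a continuum of equilibria but leaves payoffs unchanged \citep{baye96}. In our game, the prize depends on Defender's investment, which makes it a contest with spillovers \citep{baye12}. The closest general theory is that of \cite{betto24}, who solve a broad class of asymmetric two-player contests of this kind. For more players, they obtain equilibria with only two participants when costs are ranked, and the symmetric equilibrium among identical players when spillovers come from the runner-up. Neither result covers several active Attackers facing a Defender with a different payoff function. Other models of attack and defense concern a single predator \citep{grossman95,chowdhury24} or Attackers who fight as a team \citep{chowdhury16}.

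The search for a worst case over all priors and equilibria is borrowed from work on the price of anarchy in auctions \citep{roughgarden17}. As in the tight analysis of first-price auctions by \cite{jin23}, we reason about distributions of bids and not about the underlying types. Our main step is a comparison principle. Roughly, if $r$ Attackers are in contention at some level of investment, then Defender's strategy below that level can be bounded as though these were the only Attackers and played symmetrically.

Section~\ref{sec:equal} solves the game with equal endowments for its symmetric equilibrium, and gives the best and the worst equilibrium payoff of Defender. Section~\ref{sec:unequal} extends the lower bound to unequal and privately known endowments. Section~\ref{sec:integer} returns to the integer investments of the original model, and Section~\ref{sec:conclusion} concludes.

\section{Rival Attackers under equal endowments}\label{sec:equal}

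There are $n\geq1$ Attackers and one Defender, each with an endowment of $1$. Simultaneously, Attacker $k$ invests $x_k\in[0,1]$ and Defender invests $y\in[0,1]$. If $y\geq\max_kx_k$, Defender wins. Otherwise, the Attacker with the highest investment wins. Payoffs are
\[
\pi_k=\begin{cases}1-x_k+(1-y)&\text{if $k$ wins},\\ 1-x_k&\text{otherwise};\end{cases}
\qquad\text{and}\qquad
\pi_D=\begin{cases}1-y&\text{if Defender wins},\\0&\text{otherwise}.\end{cases}
\]
Ties among Attackers are resolved either by a fixed priority order or by a fair lottery. For $n=1$, this is the continuous version of the game of \cite{meder22}.

\subsection{Equilibrium}

We write $F_k$ and $G$ for the distribution functions of $x_k$ and $y$, and $P(W)$ for the probability that some Attacker wins. Defender's expected payoff, or \emph{share}, is denoted by $u$. An Attacker is \emph{active} if $F_k(0)<1$, and an equilibrium is \emph{symmetric} if all $F_k$ coincide. For $n\geq2$, let
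\[
u_n=\left[\frac{n^2}{n-1}-n\left(\frac{2n-1}{n-1}\right)^{1/n}\right]^{n/(n-1)},\qquad
m_n=\frac{n}{2n-1},\qquad
l_n=m_n\left(\frac{1-m_n}{u_n}\right)^{1-1/n}.
\]
All proofs are in the Appendix.

\begin{theorem}\label{th:sym}
With equal endowments and $n\geq2$ Attackers, there is exactly one symmetric equilibrium. Defender's share is $u_n$. We have $m_n<l_n<1$, and each Attacker's distribution function $F$ and Defender's density $g$ are
\[
F(x)=\begin{cases}
\left(\dfrac{u_n}{1-x}\right)^{1/n}&0\leq x\leq m_n,\\[10pt]
\left(\dfrac{x}{l_n}\right)^{1/(n-1)}&m_n\leq x\leq l_n;
\end{cases}
\qquad
g(y)=\begin{cases}
\dfrac{1-y/m_n}{u_n^{1-1/n}(1-y)^{1+1/n}}&0\leq y\leq m_n,\\[10pt]
0&y>m_n.
\end{cases}
\]
\end{theorem}

\begin{corollary}\label{cor:stats}
In this equilibrium, Defender's expected investment is $1-l_n$, the Attackers' total expected investment is $l_n-u_n$, and
\[
P(W)=1-u_n\int_0^{m_n}\frac{g(y)}{1-y}\,dy.
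\]
\end{corollary}

\begin{corollary}\label{cor:limit}
As $n\to\infty$, the symmetric equilibrium satisfies
\[
u_n\to1-\ln2,\qquad l_n\to\frac1{4(1-\ln2)},\qquad P(W)\to2-2\ln2.
\]
\end{corollary}

The game also has asymmetric equilibria, and Defender's share varies among them.

\begin{theorem}\label{th:range}
With equal endowments and any number of Attackers, every equilibrium satisfies
\[
u_3\leq u\leq\frac1e.
\]
The upper bound is attained for every $n\geq1$, and the lower bound for every $n\geq3$.
\end{theorem}

\subsection{Interpretation}

\begin{table}[ht]
\centering
\begin{tabular}{l|ccccccc}
Number of Attackers&$1$&$2$&$3$&$4$&$5$&$10$&$\infty$\\\hline
Defender's share&$0.3679$&$0.2872$&$\mathbf{0.2804}$&$0.2846$&$0.2882$&$0.2969$&$0.3069$\\
Highest defense&$0.632$&$0.667$&$0.600$&$0.571$&$0.556$&$0.526$&$0.500$\\
Highest attack&$0.632$&$0.718$&$0.760$&$0.777$&$0.786$&$0.801$&$0.815$\\
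$P(W)$&$0.368$&$0.573$&$0.614$&$0.619$&$0.620$&$0.618$&$0.614$
\end{tabular}
\caption{The symmetric equilibrium. The first column gives the limits found by \cite{meder22}.}\label{tab:sym}
\end{table}

In the two-player game, attack and defense share one upper bound. Rivalry separates them (Table~\ref{tab:sym}). Defender never invests more than $m_n$, and between $m_n$ and $l_n$ the Attackers fight only each other. Defender therefore risks defeat at every investment they use. The second Attacker has by far the largest effect, raising the probability of defeat from $37\%$ to $57\%$.

Further Attackers bring two opposing forces. On the one hand, more of the return to a stronger attack comes from overtaking rivals, so attacks can escalate with less resistance from Defender. On the other hand, an attack that overcomes Defender is more likely to lose to another attack, which discourages attacking at all. Beyond three Attackers, Defender recovers some of the loss. Since Attackers gain nothing in expectation, the total waste is $1-u$, and it too peaks at three.

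Theorem~\ref{th:range} adds that the $1/e$-rule describes the best case. Whichever equilibrium is played, equally endowed rivals never obstruct each other enough to leave Defender better off than against a single opponent.

\section{Unequal and privately known endowments}\label{sec:unequal}

Attackers may differ in wealth and in their taste for predation, and these traits may be hidden. Let Attacker $k$ privately observe a type $(R_k,\theta_k)\in[0,\infty)\times[0,1]$ and then invest $x_k\in[0,R_k]$. The payoff is $R_k-x_k+\theta_k(1-y)$ if $k$ wins, and $R_k-x_k$ otherwise. A value $\theta_k<1$ can represent risky appropriation or an aversion to causing harm. Defender's endowment is still $1$.

Types are independent across Attackers, with commonly known distributions that may differ. Since an Attacker with $R_k=0$ is effectively absent, the number of Attackers may be uncertain too. We need one restriction.

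\begin{assumption}\label{as:ties}
If ties are resolved by lottery, then no two Attackers' endowment distributions have a common atom in the open interval $(0,1)$.
\end{assumption}

The assumption is vacuous under a priority order. It also holds for atomless endowments, for known and distinct endowments, and in the game of Section~\ref{sec:equal}.

\subsection{Equilibrium}

Equilibrium now means Bayes-Nash equilibrium, and $F_k$ is the ex ante distribution of $x_k$.

\begin{theorem}\label{th:main}
Consider any number of Attackers with independent types in $[0,\infty)\times[0,1]$, and let Assumption~\ref{as:ties} hold. In every equilibrium,
\[
u\;\geq\;u_3=\left(\frac92-3\sqrt[3]{\frac52}\right)^{3/2}.
\]
If equality holds, then exactly three Attackers are active.
\end{theorem}

\begin{corollary}\label{cor:peace}
Under the same conditions, the probability that nobody attacks equals $u$, and is thus at least $u_3$. The expected investments of all players sum to at most $1-u_3$.
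\end{corollary}

The symmetric equilibrium with three Attackers attains all of these bounds.

\subsection{Interpretation}

With private types, Attackers can earn rents, and they can enter and leave the contest at different levels of investment. None of this harms Defender more than three identical, fully informed rivals do. An observer who knows only Defender's wealth can predict that there is no attack at least $28\%$ of the time. The same observer can predict that the conflict consumes, in expectation, at most $72\%$ of that wealth, however much the Attackers own between them.

The bound rests on the Attackers' incentives, since a single Attacker who always invested $1$ would leave Defender nothing. Two examples show that it depends on our assumptions about types.

First, independence matters. Take two Attackers with $\theta_k=1$, whose endowments are both $0$ with probability $1/5$ and both $1$ otherwise. Let Defender invest $0$, and let endowed Attackers mix uniformly on $[0,1]$. Each endowed Attacker is indifferent among all investments. By investing $y$, Defender would earn
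\[
\frac{(1-y)(1+4y^2)}5=\frac{1-y(1-2y)^2}{5}\leq\frac15.
\]
This is therefore an equilibrium, and $u=1/5<u_3$.

Second, the number three reflects parity between attack and defense. Suppose that all Attackers value the spoils at a known rate $\theta>1$, or equivalently have cheaper force, and that their endowments do not bind. Replace $u_n$ by $u_n\theta^{-n/(n-1)}$ in the formulas for $l_n$ and $F$, and keep $g$. The verification of Theorem~\ref{th:sym} then yields an equilibrium with share $u_n\theta^{-n/(n-1)}$. In these equilibria, two Attackers are worse than three once $\theta>(u_2/u_3)^2\approx1.05$.

\section{Integer investments}\label{sec:integer}

In the model of \cite{meder22}, resources come in whole units. Let every player have an endowment of $R$ and invest an amount in $\{0,1,\dots,R\}$. After dividing by $R$, this is the game of Section~\ref{sec:equal} restricted to a grid.

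\begin{theorem}\label{th:grid}
Fix $n$, and take any sequence of equilibria of the integer game with equal endowments $R\to\infty$. Every weak limit point of the rescaled strategies is an equilibrium of the continuous game. Along the corresponding subsequence, Defender's share and $P(W)$ converge to their values in that equilibrium.
\end{theorem}

\begin{corollary}\label{cor:grid}
Along any such sequence, all limit points of Defender's share lie in $[u_3,1/e]$. If $n\geq2$ and ties are resolved by lottery, then symmetric equilibria exist for every $R$, and their shares converge to $u_n$.
\end{corollary}

In particular, under the lottery rule and for all large $R$, Defender prefers every symmetric equilibrium with two or with four Attackers to every symmetric equilibrium with three.

\section{Conclusion and implications}\label{sec:conclusion}

Rivalry among Attackers can lower Defender's share from $37\%$ to $28\%$, but under the conditions of Theorem~\ref{th:main} it can go no further. The symmetric equilibria also carry a warning for third parties who try to protect a Defender by removing some aggressors. Reducing ten Attackers to three makes Defender poorer, peace less likely and conflict more wasteful. These losses are small, however, compared with the gain from reducing their number to one.

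Several questions remain. We have not shown that equilibria exist for every distribution of types, and we do not know whether Assumption~\ref{as:ties} can be dropped. Our result for integer investments is asymptotic and confined to equal endowments. Finally, it is open whether the worst case is still a symmetric equilibrium under complete information when Attackers may value the spoils above face value.

\section*{Appendix: Proofs}

Lemmas~\ref{lem:contend}--\ref{lem:mass} concern an arbitrary equilibrium of the game of Section~\ref{sec:unequal} under Assumption~\ref{as:ties}. This includes the game of Section~\ref{sec:equal}. The spoils never exceed $1$, so no Attacker invests more than $1$. Define
\[
H=\prod_kF_k,\qquad M(t)=\int_{[0,t]}(1-y)\,dG(y),\qquad S_k=M\prod_{j\neq k}F_j,\qquad V=MH=F_kS_k.
\]
These functions are nondecreasing and right-continuous, hence upper semicontinuous. Let $s_k(x)$ be the expected spoils, at face value, of Attacker $k$ from investing $x$. Since $S_k(x)$ is what $k$ would capture by winning all ties,
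\begin{equation}\label{eq:sandwich}
S_k(t)\leq s_k(x)\leq S_k(x)\qquad\text{for }t<x.
\end{equation}
Defender earns $(1-t)H(t)$ by investing $t$. The set of maximizers of this function is closed, so
\begin{equation}\label{eq:D}
(1-t)H(t)\leq u\quad\text{on }[0,1],\qquad\text{with equality on }\supp G.
\end{equation}
Integrating $dG=dM/(1-t)$ by parts gives
\begin{equation}\label{eq:parts}
G(y)=\frac{M(y)}{1-y}-\int_0^y\frac{M(t)}{(1-t)^2}\,dt\qquad\text{for }y<1.
\end{equation}

For $\alpha\in[0,1]$ and $y\in[0,1)$, let
\begin{align*}
I_\alpha(y)&=y(1-y)^{\alpha-1}-\int_0^yt(1-t)^{\alpha-2}\,dt=\int_0^y\bigl(1-(1+\alpha)t\bigr)(1-t)^{\alpha-2}\,dt,\\
J_\alpha(y)&=(1-y)^{\alpha-1}-\int_0^y(1-t)^{\alpha-2}\,dt.
\end{align*}
Direct integration gives $I_0(y)=-\ln(1-y)$, $J_0(y)=1$, $I_1(y)=2y+\ln(1-y)$, and
\[
I_{1/2}(y)=4-3\sqrt{1-y}-\frac1{\sqrt{1-y}},\qquad J_{1/2}(y)=2-\frac1{\sqrt{1-y}}.
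\]
For $\alpha=1-1/n$ with $n\geq2$, the function $I_\alpha$ is maximal at $1/(1+\alpha)=m_n$, where
\begin{equation}\label{eq:un}
I_\alpha(m_n)=\frac1{1-\alpha}\left(\frac1\alpha-(1-m_n)^{\alpha-1}\right)=u_n^\alpha.
\end{equation}

We say that Attacker $k$ \emph{contends at} $y$ if $S_k(y)-y\geq S_k(t)-t$ for all $t\in[0,y]$. Taking $t=0$ shows that $S_k(y)\geq y$ in this case.

\begin{lemma}\label{lem:contend}
For $F_k$-almost every $x$, we have $s_k(x)-S_k(t)\geq x-t$ for all $t\in[0,x)$. Attacker $k$ contends at every point of $\supp F_k$.
\end{lemma}
\begin{proof}
Almost every $x$ is optimal for some type, and that type can afford any $z<x$. Hence $\theta_k(s_k(x)-s_k(z))\geq x-z>0$, and $\theta_k\leq1$ gives $s_k(x)-s_k(z)\geq x-z$. Letting $z\downarrow t$ and using \eqref{eq:sandwich} proves the first claim, and shows that $k$ contends at $x$. The set of points at which $k$ contends is closed, because $S_k$ is upper semicontinuous.
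\end{proof}

\begin{lemma}\label{lem:zero}
We have $H(0)=u>0$ and $0\in\supp G$. Under equal endowments (the game of Section~\ref{sec:equal}), every Attacker's expected net gain is zero, and $S_k(t)\leq t$ on $[0,1]$ with equality on $\supp F_k$.
\end{lemma}
\begin{proof}
If $u=0$, then $H=0$ on $[0,1)$, so some Attacker $k$ invests $1$ almost surely. This requires $s_k(1)=1$, which means that Defender invests $0$ and $k$ always wins. The other Attackers never win, so they invest $0$. But then $k$ gains by investing $1/2$. Thus $u>0$.

Let $y_0=\min\supp G$. Attacks in $(0,y_0]$ capture nothing and are not used, so $H(0)=H(y_0)$. By \eqref{eq:D}, $H(0)\leq u=(1-y_0)H(0)$. Hence $y_0=0$ and $H(0)=u$.

In the game of Section~\ref{sec:equal}, each Attacker has a single type, which invests $0$ with positive probability and so gains nothing. Therefore $s_k(x)\leq x$ on $[0,1]$. By \eqref{eq:sandwich}, $S_k(t)\leq t$ for $t<1$, and this is trivial for $t=1$. Lemma~\ref{lem:contend} gives equality on $\supp F_k$.
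\end{proof}

\begin{lemma}\label{lem:gap}
The union of the Attackers' supports is an interval $[0,l]$ with $l\geq1-u$.
\end{lemma}
\begin{proof}
The union is closed and contains $0$. Its maximum $l$ satisfies $H(l)=1$, so $l\geq1-u$ by \eqref{eq:D}. Suppose that the union contains $a<b$ but no point between them. Then all $F_k$ are constant on $[a,b)$. On $(a,b)$ we have $(1-t)H(t)<u$, so $M$ is constant on $[a,b)$ as well. Let $A$ be the set of Attackers with an atom at $b$.

If $A$ is empty, then also $(1-b)H(b)<u$, and so $S_k(b)=S_k(a)$ for all $k$. Nobody contends at $b$, contradicting Lemma~\ref{lem:contend}.

Otherwise, Lemma~\ref{lem:contend} gives $s_k(b)>S_k(a)$ and $s_k(b)\geq b$ for each $k\in A$. If $A=\{k\}$, or if ties follow a priority order in which $k$ is the last member of $A$, then $k$ wins at $b$ only when all others invest less than $b$, up to a null event. This gives $s_k(b)=S_k(a)$, a contradiction.

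There remains the lottery with $|A|\geq2$. Each $k\in A$ then loses a tie for positive spoils with positive probability, so $b\leq s_k(b)<S_k(b)\leq1$. By Assumption~\ref{as:ties}, some $k\in A$ has $P(R_k=b)=0$. With positive probability, this Attacker invests $b$ while $R_k>b$ and $\theta_k>0$. By \eqref{eq:sandwich}, a slightly higher investment is strictly better.
\end{proof}

In particular, at least one Attacker contends at each $y\leq1-u$. The next lemma is the comparison principle.

\begin{lemma}\label{lem:compare}
Suppose that exactly $r\geq1$ Attackers contend at $y\in(0,1)$. Put $\alpha=1-1/r$, $N=MH^\alpha$ and $\rho=N(y)-y$. Then $\rho\geq0$, and
\[
N(x)\leq x+\rho\qquad\text{for all }x\in\supp G\cap[0,y].
\]
\end{lemma}
\begin{proof}
\emph{Step 1: The range used by contenders only.} Let $C$ be the set of Attackers who contend at $y$, and let $c=\prod_{j\notin C}F_j(y)\in(0,1]$. Let $z_0$ be the smallest $t\in[0,y]$ such that $F_j(t)=F_j(y)$ for all $j\notin C$. For $t\in[z_0,y]$ we have $\prod_{k\in C}F_k(t)=H(t)/c$. Since $S_k=MH/F_k$, it follows that
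\begin{equation}\label{eq:geo}
\prod_{k\in C}S_k(t)^{1/r}=c^{1/r}N(t).
\end{equation}
As $S_k(y)\geq y$ for $k\in C$, we get $\rho\geq0$. Moreover, $S_k(y)\geq S_k(t)+(y-t)$ for $k\in C$. The geometric mean is superadditive, so $c^{1/r}(N(y)-N(t))\geq y-t$. Hence
\begin{equation}\label{eq:top}
N(t)\leq t+\rho\qquad\text{for }t\in[z_0,y].
\end{equation}
Suppose now that the lemma fails at $x$. Then $x\in\supp G$, $N(x)>x+\rho$ and $x<z_0$.

\emph{Step 2: An Attacker who has dropped out gives a linear bound on $V$.} Since $z_0>0$, its minimality implies that $z_0\in\supp F_j$ for some $j\notin C$. This Attacker contends at $z_0$ but not at $y$. The maximum of $S_j(t)-t$ over $[0,y]$ is therefore attained at some $z\in[z_0,y)$. Define the affine function
\[
L(t)=F_j(y)\bigl(t+S_j(z)-z\bigr).
\]
From $V=F_jS_j$ and $F_j(z)=F_j(y)$, we obtain $V\leq L$ on $[0,y]$ and $V(z)=L(z)$.

\emph{Step 3: A first convex comparison.} Let
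\[
Q(t)=(t+\rho)\left(\frac u{1-t}\right)^{1/r}.
\]
This function is convex, being a product of nonnegative, increasing, convex functions. Since $V=NH^{1/r}$, relations \eqref{eq:D} and \eqref{eq:top} give $L(x)\geq V(x)>Q(x)$ and $L(z)=V(z)\leq Q(z)$. By the concavity of $L-Q$,
\begin{equation}\label{eq:LQ}
L<Q\qquad\text{on }(z,y].
\end{equation}
Let $a=\max(\supp G\cap[0,y])$. If $a=y$, then $Q(y)=V(y)\leq L(y)$, contradicting \eqref{eq:LQ}. So $a<y$, and $M$ equals a constant $K$ on $[a,y]$. Here $K>0$, because $N(y)\geq y$.

\emph{Step 4: A second convex comparison.} Let $b=\max(a,z)$, so that $x<b<y$. We have $M(b)=M(y)$, while $N(b)<N(y)$ by \eqref{eq:top}. This forces $\alpha>0$. Wherever $M>0$, we can thus write $V=N^{1/\alpha}M^{1-1/\alpha}$. Consider the convex function
\[
T(t)=(t+\rho)^{1/\alpha}K^{1-1/\alpha}.
\]
We have $L(y)\geq V(y)=T(y)$. Since $0<M(x)\leq K$ and $1-1/\alpha<0$, we also have $L(x)\geq V(x)>T(x)$. The concavity of $L-T$ gives $L(b)>T(b)$.

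If $b=z$, then $M(z)=K$ and \eqref{eq:top} give $L(z)=V(z)\leq T(z)$, a contradiction. If $b=a>z$, then \eqref{eq:top} gives $H(a)^\alpha\leq(a+\rho)/K$. Using \eqref{eq:LQ} and $a\in\supp G$, we get
\[
L(a)<Q(a)=(a+\rho)H(a)^{1-\alpha}\leq T(a),
\]
which is again a contradiction.
\end{proof}

\begin{lemma}\label{lem:mass}
In the setting of Lemma~\ref{lem:compare}, there is a $\delta\geq0$ such that
\begin{align}
M(y)&=u^{-\alpha}(y+\rho)(1-y)^\alpha+\delta,\label{eq:M}\\
G(y)&\geq u^{-\alpha}\bigl(I_\alpha(y)+\rho J_\alpha(y)\bigr)+\delta.\label{eq:G}
\end{align}
\end{lemma}
\begin{proof}
Let $\phi(t)=u^{-\alpha}(t+\rho)(1-t)^\alpha$, which is concave on $[0,1)$, and let $\delta=M(y)-\phi(y)$. By \eqref{eq:D}, $M(y)=(y+\rho)H(y)^{-\alpha}\geq\phi(y)$, so $\delta\geq0$. By \eqref{eq:D} and Lemma~\ref{lem:compare}, $M\leq\phi$ on $\supp G\cap[0,y]$.

Thus $M-\phi\leq\delta$ on the closed set $(\supp G\cap[0,y])\cup\{y\}$, which contains $0$. Any other $t\in[0,y]$ lies between two neighboring points $a<b$ of this set. There, $M(t)=M(a)\leq M(b)$ and $\phi(t)\geq\min(\phi(a),\phi(b))$. Hence $M\leq\phi+\delta$ on all of $[0,y]$, with equality at $y$. Substituting into \eqref{eq:parts} gives \eqref{eq:G}, as the coefficient of $\delta$ is $J_0(y)=1$.
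\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{th:sym}}]
Let $\alpha=1-1/n$ and $m=m_n$. We first show that $u_n<1-m$. For $n=2$, we have $u_2=28-16\sqrt3<1/3$. For $n\geq3$, we have $m\leq3/5$, and the first expression for $I_\alpha$ gives
\[
u_n^\alpha=I_\alpha(m)\leq(1-m)^\alpha I_0(m)\leq(1-m)^\alpha\ln\tfrac52<(1-m)^\alpha.
\]
It follows that $l_n>m$.

\emph{Existence.} Let $\phi(t)=t((1-t)/u_n)^\alpha$. This function increases up to $m$ and decreases afterwards, and $\phi(m)=l_n$. On $[0,m]$ we have $g(t)=\phi'(t)/(1-t)\geq0$, and $g$ integrates to $1$ by \eqref{eq:un}. Hence $M(t)=\phi(\min(t,m))$ and $l_n=E(1-y)<1$. The two formulas for $F$ agree at $m$, so $F$ is a distribution function whose only atom is at $0$.

An Attacker's net gain from investing $t$ is $M(t)F(t)^{n-1}-t=\min(t,l_n)-t$, which is maximal on $[0,l_n]$. Defender's payoff $(1-t)F(t)^n$ equals $u_n$ on $[0,m]$. It equals $u_n(\phi(t)/l_n)^{1/\alpha}\leq u_n$ on $[m,l_n]$, and decreases beyond $l_n$. The profile is therefore an equilibrium.

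\emph{Uniqueness.} Take a symmetric equilibrium with share $u$, and now let $\phi(t)=t((1-t)/u)^\alpha$. By Lemmas~\ref{lem:zero} and~\ref{lem:gap}, $M(t)H(t)^\alpha=t$ on $[0,l]$. By \eqref{eq:D}, we have $\supp G\subseteq[0,l]$, and $M\geq\phi$ on $[0,l]$ with equality on $\supp G$. The function $M$ is nondecreasing, and $M(t)$ equals its value at the last point of $\supp G\cap[0,t]$. Therefore
\[
M(t)=\max_{z\leq t}\phi(z)=\phi(\min(t,m))\qquad\text{on }[0,l].
\]
By \eqref{eq:parts} and \eqref{eq:un}, $u^\alpha=I_\alpha(\min(l,m))\leq u_n^\alpha$. Hence $l\geq1-u\geq1-u_n>m$, and so $u=u_n$. This determines $M$, and thus $G$. Finally, $F$ is determined by $MF^{n-1}=t$ and right-continuity at $0$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollaries~\ref{cor:stats} and~\ref{cor:limit}}]
We showed above that $E(1-y)=l_n$. Of this amount, Defender keeps $u_n$ and the Attackers capture $l_n-u_n$. The latter equals their expected investment, since their net gains are zero. Defender wins at $y\leq m_n$ with probability $u_n/(1-y)$, which gives the formula for $P(W)$.

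As $n\to\infty$, we have $\alpha\to1$ and $m_n\to1/2$, so \eqref{eq:un} yields $u_n\to I_1(1/2)=1-\ln2$. The limit of $l_n$ follows from its definition, and
\[
1-P(W)\to\int_0^{1/2}\frac{1-2y}{(1-y)^2}\,dy=2\ln2-1.\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{th:range}}]
The lower bound is a special case of Theorem~\ref{th:main}, which is proved independently below.

For the upper bound, let $m=\max\supp G$. By Lemma~\ref{lem:zero}, $M(0)=0$, so $m>0$. By \eqref{eq:D}, $m<1$ and $m\leq l$. For $t\in(0,m]$, use Lemma~\ref{lem:gap} to choose $k$ with $t\in\supp F_k$. Then $S_k(t)=t$ and $S_k(m)\leq m$, so
\[
\frac{M(t)}t=\frac1{\prod_{j\neq k}F_j(t)}\geq\frac1{\prod_{j\neq k}F_j(m)}\geq\frac{M(m)}m.
\]
The last inequality also gives $M(m)/m\leq1/H(m)=(1-m)/u$. By \eqref{eq:parts},
\[
1=G(m)\leq\frac{M(m)}m\,I_0(m)\leq\frac{-(1-m)\ln(1-m)}u\leq\frac1{eu}.
\]

For $n=1$, take $F_1(t)=1/(e(1-t))$ and $G(t)=-\ln(1-t)$ on $[0,1-1/e]$, the limit of the equilibrium of \cite{meder22}. Then $M(t)=\min(t,1-1/e)$ and $(1-t)F_1(t)=\min(1/e,1-t)$, so this is an equilibrium with $u=1/e$. For $n=3$, Theorem~\ref{th:sym} gives an equilibrium with $u=u_3$. Both remain equilibria when we add Attackers who always invest $0$, because a newcomer who invests $t$ gains at most $V(t)-t\leq S_1(t)-t\leq0$.
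\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{th:main}}]
Suppose that $u\leq u_3$, so that $u<0.2809=0.53^2$. We show that $u=u_3$ and that exactly three Attackers are active. Let $r(y)$ be the number of Attackers who contend at $y$. Since $1-u>2/3$, Lemmas~\ref{lem:contend} and~\ref{lem:gap} give $r(3/5)\geq1$ and $r(2/3)\geq1$. At least one of the following cases applies.

\emph{Case 1: $r(2/3)\leq2$.} Apply \eqref{eq:G} at $y=2/3$. If $r(2/3)=1$, it gives $1\geq\ln3$, which is false. If $r(2/3)=2$, then $J_{1/2}(2/3)=2-\sqrt3>0$, and we get $u\geq I_{1/2}(2/3)^2=u_2>0.287$. So this case is impossible.

\emph{Case 2: $r(2/3)\geq3$ and $r(3/5)\leq2$.} Since $3u<0.8427$, equation \eqref{eq:M} at $y=2/3$ gives
\[
M(2/3)\geq\tfrac23(3u)^{-2/3}>0.747.
\]
As $dG\geq dM\geq0$, we have for every $\lambda\in[0,1]$
\begin{equation}\label{eq:lambda}
1\geq G(2/3)\geq G(3/5)-\lambda M(3/5)+0.747\,\lambda.
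\end{equation}
Now apply Lemma~\ref{lem:mass} at $y=3/5$. If $r(3/5)=1$, then $G(3/5)-M(3/5)\geq\ln\frac52-\frac35>0.31$, contradicting \eqref{eq:lambda} with $\lambda=1$.

If $r(3/5)=2$, take $\lambda=0.66$ and subtract $\lambda$ times \eqref{eq:M} from \eqref{eq:G}. The terms in $\delta$ and $\rho$ are nonnegative, because $\lambda<1$ and $J_{1/2}(3/5)>0.418>\lambda\sqrt{2/5}$. Hence
\[
G(3/5)-\lambda M(3/5)\geq\frac{I_{1/2}(3/5)-\frac35\lambda\sqrt{2/5}}{\sqrt u}>\frac{0.5214-0.2505}{0.53}>0.511.
\]
Since $0.747\,\lambda>0.493$, this contradicts \eqref{eq:lambda}. So this case is impossible too.

\emph{Case 3: $r(3/5)\geq3$.} Let $y=3/5$ and $\alpha=1-1/r(y)\in[2/3,1)$. Since $(1-t)^{\alpha-1}\leq(1-y)^{\alpha-1}$ for $t\leq y$,
\[
J_\alpha(y)\geq(1-y)^{\alpha-1}\left(1-\ln\tfrac52\right)>0.
\]
By \eqref{eq:G}, we thus have $u^\alpha\geq I_\alpha(y)$, with strict inequality if $\rho>0$. For $\beta\in[0,1]$, write
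\[
I_\beta(y)=(1-y)^{\beta-1}\left[y-\int_0^y\frac t{1-t}\left(\frac{1-y}{1-t}\right)^{1-\beta}dt\right].
\]
The bracket is concave in $\beta$, and it is at least $I_1(y)=\frac65-\ln\frac52>0.283$. Therefore $\ln I_\beta(y)-\beta\ln u_3$ is concave in $\beta$. It vanishes at $\beta=2/3$ by \eqref{eq:un}, and it is positive at $\beta=1$. Hence it is positive on $(2/3,1]$. Together with $u\leq u_3$, this forces $\alpha=2/3$, $u=u_3$ and $\rho=0$.

It remains to count the active Attackers. The set $C$ of contenders at $y$ has three members. Since $\rho=0$, equation \eqref{eq:geo} at $t=y$ forces $c=1$ and $S_k(y)=y$ for all $k\in C$. The three values $F_k(y)=V(y)/y$ are thus equal, and their product is $H(y)\leq5u/2<1$. So all members of $C$ are active. As they contend at $y$, they satisfy $S_k(t)\leq t$ on $[0,y]$, whence $V(t)=F_k(t)S_k(t)<t$ on $(0,y]$.

Suppose that some $j\notin C$ were active, and let $t=\max\supp F_j$. Since $c=1$, we would have $t\in(0,y]$. Lemma~\ref{lem:contend} would then give $V(t)=S_j(t)\geq t$, a contradiction.
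\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:peace}}]
The probability that nobody attacks is $H(0)$, which equals $u$ by Lemma~\ref{lem:zero}. By Lemma~\ref{lem:contend}, $s_k(x)\geq x$ for $F_k$-almost every $x$. The Attackers' expected investment is thus at most their expected spoils, $1-E(y)-u$. Adding $E(y)$ gives the claim.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{th:grid}}]
Following \cite{dasgupta86}, we use the fact that the sum of payoffs is continuous. Pass to a subsequence along which the rescaled strategies converge weakly to $(F_1,\dots,F_n,G)$, Defender's share converges to some $u\geq0$, and the net gain of each Attacker $k$ converges to some $\gamma_k\geq0$. Define $H$, $M$ and $S_k$ from the limit strategies. Let $s_k^R$ denote the rescaled expected spoils in the equilibrium for endowment $R$.

Suppose that grid points $t^R$ converge to $t$. Apply \eqref{eq:sandwich} in the finite games, using continuity points of the limit distributions on either side of $t$. This gives
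\[
S_k(t-)\leq\liminf s_k^R(t^R)\leq\limsup s_k^R(t^R)\leq S_k(t).
\]
Every $t\in[0,1]$ is a limit of grid points, so $S_k(t-)-t\leq\gamma_k$. Taking limits from the right gives $S_k(t)-t\leq\gamma_k$ for $t<1$, and this is trivial for $t=1$. Every $t\in\supp F_k$ is a limit of grid points that $k$ uses in equilibrium, so there $S_k(t)-t=\gamma_k$. The same argument for Defender shows that the limit satisfies \eqref{eq:D}.

Let $Z$ be the number of players who make the highest investment. Integrating the equalities above against the limit strategies yields
\[
u+\sum_k\gamma_k=E\bigl[(1-y)Z\bigr]-\sum_kE(x_k).
\]
In each finite game, the corresponding sum equals $E(1-y)-\sum_kE(x_k)$, and this identity passes to the limit. Hence $E[(1-y)(Z-1)]=0$: almost surely, there is no tie for a positive prize. The limit strategies therefore earn exactly $u$ and $\gamma_k$. By \eqref{eq:D} and $s_k\leq S_k$, no deviation earns more, so they form an equilibrium.

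By Lemma~\ref{lem:zero}, $u>0$, so $y<1$ and $Z=1$ almost surely. The boundary of the event that some Attacker wins is thus a null set, and $P(W)$ converges.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:grid}}]
Every subsequence of strategy profiles has a weakly convergent subsequence, so the first claim follows from Theorems~\ref{th:range} and~\ref{th:grid}. Every finite game has an equilibrium that is invariant under all its symmetries \citep{nash51}. Under the lottery rule, these include all permutations of the Attackers. Limits of symmetric equilibria are symmetric, so the uniqueness in Theorem~\ref{th:sym} gives the second claim.
\end{proof}

\end{document}
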